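# Differentiable rational sums of squares and the exponent in the global Karush-John conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $p$ be a nonnegative real polynomial in $n$ variables and let $\alpha$ be odd. We prove that $p^\alpha$ is a sum of squares of rational functions that are locally of class $C^{2\alpha-1,1}$ and have no poles where $p>0$. The number of squares depends only on $n$. In particular, Hilbert's 17th problem can be solved with squares of class $C^{1,1}$. For $n\ge5$, the class $C^{2\alpha}$ is in general unattainable.

From this we derive necessary and sufficient global optimality conditions for polynomial programs with squared slack variables. The certificates use rational $C^{1,1}$ squares, and the exponent of the objective does not depend on dimension or degree. It is $1$ if the active gradients are independent at all global minimizers, $3$ if the Mangasarian-Fromovitz condition holds at all of them, and $2\theta+1$ for any problem of calmness order $\theta$. This repairs a conjecture of Schichl and Neumaier, which is false for polynomial certificates.

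**Keywords:** certificate of global optimality, constraint qualification, Fefferman-Phong theorem, Hilbert's 17th problem, Karush-John conditions, Positivstellensatz, regulous function

**MSC Classification:** 14P10, 90C26, 90C46

## 1 Introduction

Consider a feasible point $\hat x$ of the polynomial program

$$\min f(x)\quad\text{s.t.}\quad C(x)\ge0,\quad F(x)=0, \tag{1}$$

and put $G=f(\hat x)-f$. Schichl and Neumaier [19] showed that $\hat x$ is a global minimizer iff there is a polynomial identity

$$G^\alpha+y_0+Y^TB_S+Z^TF=0. \tag{2}$$

Here $y_0$ and the entries of $Y$ are sums of squares, and $B_S$ lists the squarefree products of $G$ and the $C_i$. Their derivation of Kuhn-Tucker multipliers from (2) needs $\alpha=1$. They asked for a constraint qualification that ensures this. They conjectured that $\alpha=1$ is possible whenever the Kuhn-Tucker conditions hold, in particular under their weakening of the Mangasarian-Fromovitz condition.

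Without constraints, $\alpha=1$ makes $f-f(\hat x)$ a sum of squares of rational functions without real poles. Such representations exist in two variables (Scheiderer [18]). Denominator-free certificates exist under archimedeanity, independence, strict complementarity and second order sufficiency (Nie [17]). In general, however, there are *bad points*, at which every denominator vanishes (Delzell [8], Benoist [3]), so the conjecture fails.

This raises the question of how singular a certificate with a given exponent has to be. The answer turns out to be independent of the degree and, from five variables on, of the dimension:

> *If $p\ge0$ is a polynomial and $\alpha$ is odd, then $p^\alpha$ is a sum of squares of rational functions of class $C^{2\alpha-1,1}$ (Theorem 3.4). For $n\ge5$, this cannot be improved to $C^{2\alpha}$ (Example 3.5).*

Already the case $\alpha=1$ joins two classical results.

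Artin [2] wrote $p$ as a sum of squares of rational functions, and Kreisel observed that these can be chosen continuous (see [8]). Rational functions of class $C^k$ were studied by Fichou, Huisman, Mangolte and Monnier [10]. Fichou, Monnier and Quarez [11] point out that their sum of squares construction gives no evident control of derivatives. We know of no earlier result that gives even $C^1$ rational squares for all nonnegative polynomials in $n\ge3$ variables.

Fefferman and Phong [9] wrote nonnegative $C^{3,1}$ functions as sums of squares of $C^{1,1}$ functions. Bony et al. [7] showed that $C^2$ is impossible in general, and Korobenko and Sawyer [14] gave conditions for more regularity. These squares are built from cutoffs, implicit functions and square roots. They are not rational, and approximating them destroys the identity.

We follow the plan of Fefferman and Phong, which removes one nondegenerate direction at a time, but every step is an exact identity between rational functions. The main new tool, proved in Section 2, makes an arbitrary Artin representation smooth at a prescribed scale by replacing its denominator with a norm of the denominator's Taylor coefficients. Section 3 proves the representation theorem. Section 4 derives a transposition theorem and the optimality conditions.

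**Notation.** We write $f_i,f_{ij},\dots$ for partial derivatives, $\gamma,\kappa$ for multiindices, $e_i$ for unit vectors, and $a_\pm=\max(\pm a,0)$. A rational function is **regular** on a set if it has a denominator without zeros there; if no set is named, all of $\mathbb R^n$ is meant. It is **of class** $C^{k,1}$ if it extends to a $C^k$ function on $\mathbb R^n$ whose $k$th derivatives are locally Lipschitz. A statement holds **generically** if it holds outside a proper algebraic subset. We write $a\lesssim b$ if $|a|\le\text{const}\cdot b$ generically.

## 2 Smoothing the denominators in Artin's theorem

Let $m$ and $r$ be generically positive functions. In analogy with the symbol classes of microlocal analysis, we define

$$S(m,r):=\{g\in\mathbb R(x)\mid \partial^\gamma g\lesssim m\,r^{-|\gamma|}\text{ for every }\gamma\}.$$

The following consequences of the product and quotient rules are used throughout:

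- $S(m,r)S(m',r)\subseteq S(mm',r)$ and $\partial_iS(m,r)\subseteq S(m/r,r)$.
- If $g\in S(m,r)$ and $m\lesssim|g|$, then $1/g\in S(1/m,r)$.
- If $m\lesssim m'$ and $r'\lesssim r$, then $S(m,r)\subseteq S(m',r')$.

We call $r$ a **scale** if $\rho=r^4$ is rational and $\rho\in S(\rho,r)$.

**2.1 Lemma.** *If the derivatives of order $k\ge1$ of a rational function are generically bounded on each bounded set, then it is of class $C^{k-1,1}$. If the bound is global, its derivatives of order $k-1$ are globally Lipschitz.*

*Proof.* Fix a ball, and let $U$ be its part outside the exceptional set and the poles. A segment with an endpoint in $U$ has only finitely many points outside $U$. A univariate rational function with bounded derivative on a segment has no pole there.

By descending induction on the order, all derivatives of order $<k$ are therefore Lipschitz on $U$, and so they extend continuously. The fundamental theorem of calculus holds on these segments, hence by continuity on all segments. □

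We need the following theorem of Mahé [16]. If a finitely generated $\mathbb R$-algebra of Krull dimension at most $n$ has no homomorphism to $\mathbb R$, then $-1$ is a sum of $\ell$ squares in it, where $\ell$ depends only on $n$.

**2.2 Lemma.** *Let $A\subseteq\mathbb R(x)$ be a finitely generated $\mathbb R$-algebra, and let $0\ne u\in A$ satisfy $\chi(u)>0$ for all homomorphisms $\chi:A\to\mathbb R$. Then $1/u$ is a sum of $\ell(\ell+1)$ squares $(a/\Delta)^2$, where $a\in A$ and $\Delta-1$ is a sum of squares in $A$.*

*Proof.* Mahé's theorem for $A[T]/(T^2+u)$ gives $-1=\sum(p_k+q_kT)^2$. Hence $u\sum q_k^2=\Delta:=1+\sum p_k^2$, and $1/u=\Delta\sum q_k^2/\Delta^2$. □

**2.3 Lemma. (Smoothing lemma)** *Let $r$ be a scale, and let $f\ne0$ be a nonnegative rational function.*

*(i) If $f\in S(f,r)$, then $f$ is a sum of $c_1(n)$ squares of elements of $S(\sqrt f,r)$.*

*(ii) If $f\in S(r^4,r)$ and $r^4\lesssim f+|\nabla^2f|^2$, then there is a nonnegative $\Lambda\in S(r^2,r)$ with $r^4\lesssim f+\Lambda^2$.*

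*Proof.* Put $\rho=r^4$. Let $m=f$ in case (i) and $m=\rho$ in case (ii). By Artin's theorem, $\sum a_i^2=fb^2$ with polynomials $a_i$ and $b\ne0$, of degree at most $D$, say. Define

$$B=\sum_\kappa\rho^{|\kappa|}(\partial^\kappa b)^4,\qquad \nu=B^{1/4},$$

$$a_{i\gamma}=\frac{r^{|\gamma|}\partial^\gamma a_i}{\nu\sqrt m},\qquad b_\gamma=\frac{r^{|\gamma|}\partial^\gamma b}{\nu},\qquad f_\gamma=\frac{r^{|\gamma|}\partial^\gamma f}{m}.$$

Let $\mathbf b(\tau)=\sum b_\gamma\tau^\gamma/\gamma!$, and define $\mathbf a_i$ and $\mathbf f$ likewise. Then

$$\sum b_\gamma^4=1,\qquad\sum\mathbf a_i^2=\mathbf f\,\mathbf b^2. \tag{3}$$

Each $b_\gamma$ and $f_\gamma$ is bounded. Hence the polynomial $\sum\mathbf a_i^2$, of degree at most $2D$, has bounded coefficients, and so have the $\mathbf a_i$. Thus $b\in S(\nu,r)$, $a_i\in S(\nu\sqrt m,r)$ and $1/B\in S(\nu^{-4},r)$. It follows that

$$\sigma_{i\gamma\kappa}:=\frac{\rho^{|\kappa|}\,\partial^\gamma a_i\,(\partial^\kappa b)^3}{B}=\sqrt m\,r^{|\kappa|-|\gamma|}a_{i\gamma}b_\kappa^3\ \in\ S\big(\sqrt m\,r^{|\kappa|-|\gamma|},r\big). \tag{4}$$

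(ii) Let $\Lambda$ be the sum of the squares of the functions (4) with $|\gamma|=|\kappa|+1$. Then $\Lambda\in S(r^2,r)$.

Suppose that $(f+\Lambda^2)/\rho\to0$ along a sequence of generic points. Passing to a subsequence, we may assume that all coefficients in (3) up to degree $2D+2$ converge. In the limit, $\mathbf b$ has some order $j\le D$, while $\mathbf f$ has zero constant term and nonzero quadratic part.

A sum of real squares has twice the least order of the squared terms. Hence some $\mathbf a_i$ has order $j+1$. But then $\Lambda/r^2$ has a positive limit by (4), a contradiction.

(i) Let $\sigma_1,\dots,\sigma_l$ be the functions (4) with $|\gamma|=|\kappa|$, and put $w_k=\sigma_k/\sqrt f$. Let $A$ be generated by the rational functions

$$w_kw_{k'},\qquad a_{i\gamma}a_{i'\kappa}^3,\qquad b_\gamma b_\kappa^3,\qquad f_\gamma^4\qquad(|\gamma|=|\kappa|\le2D).$$

Then $A\subseteq S(1,r)$. We claim that every homomorphism $\chi:A\to\mathbb R$ satisfies $\chi(w_kw_{k'})=v_kv_{k'}$ for a nonzero real vector $v$.

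The algebra generated by the $a_{i\gamma},b_\gamma,f_\gamma$ with $|\gamma|\le2D$ is integral over $A$. So $\chi$ extends to it with values in $\mathbb C$. Apply $\chi$ to (3), up to degree $2D$. Then $\mathbf f(0)=1$, and $\mathbf b$ has some order $j\le D$.

Since the numbers $\chi(a_{i\gamma}a_{i'\kappa}^3)$ are real, the coefficients of lowest degree occurring in the $\mathbf a_i$ are real multiples of one complex number. The squares of the lowest order parts therefore cannot cancel, so this lowest degree equals $j$. Choose $\kappa$ with $|\kappa|=j$ and $\chi(b_\kappa)\ne0$. Multiplying the terms of degree $2j$ in (3) by $b_\kappa^6$ gives

$$\sum_i\Big(\sum_{|\gamma|=j}\chi(a_{i\gamma}b_\kappa^3)\frac{\tau^\gamma}{\gamma!}\Big)^2=\Big(\sum_{|\gamma|=j}\chi(b_\gamma b_\kappa^3)\frac{\tau^\gamma}{\gamma!}\Big)^2.$$

The right side is the square of a nonzero real polynomial. Hence the numbers $v_k=\chi(w_k)$ do not all lie in $i\mathbb R$. As all products $v_kv_{k'}$ are real, the $v_k$ are real and not all zero. This proves the claim.

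The lines spanned by these vectors $v$ form a semialgebraic subset of projective space of dimension at most $\dim A\le n$. A generic linear subspace of codimension $n+1$ misses it. So there are real linear combinations $\sigma_0',\dots,\sigma_n'$ of the $\sigma_k$ such that $u=\sum\sigma_k'^2/f\in A$ is positive under every $\chi$.

By Lemma 2.2, $1/u$ is a sum of $\ell(\ell+1)$ squares from $S(1,r)$. Now $f=u^{-1}\sum\sigma_k'^2$ is the required representation. □

Part (ii) supplies a nonnegative rational substitute for $r^2$ in the region where $f$ is much smaller than $r^4$.

## 3 A rational Fefferman-Phong theorem

We call a rational function $f\ge0$ **admissible** if $f\in S(r^4,r)$ for some $r$. Its fourth derivatives are then bounded, so Lemma 2.1 applies. We put

$$r_f:=\Big(f+\sum_if_{ii}^2\Big)^{1/4},$$

and call $f$ **flat in direction** $j$ if $f_{jj}\lesssim\sqrt f$. The next lemma collects standard inequalities of Glaeser type [13, 9].

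**3.1 Lemma.** *Let $f\ne0$ be admissible. Then $r_f$ is a scale, $f\in S(r_f^4,r_f)$, and $r_f\lesssim r$ whenever $f\in S(r^4,r)$. Moreover,*

$$|\nabla f|^2\lesssim r_f^2f,\qquad (f_{ii})_-\lesssim\sqrt f,\qquad f_{ij}^2\lesssim r_f^2\big(|f_{jj}|+\sqrt f\big). \tag{5}$$

*By continuity, (5) and every flatness inequality hold at all points.*

*Proof.* Let $T$ be the cubic Taylor polynomial of $f$ at a generic point. Then $T(\tau)+M|\tau|^4\ge0$ for a uniform constant $M$.

The nonnegative polynomial $r_f^{-4}T(r_f\tau)+M|\tau|^4$ has bounded mean over the unit ball, since odd and mixed terms integrate to zero. Its coefficients are therefore bounded. This gives $\partial^\gamma f\lesssim r_f^{4-|\gamma|}$ for $|\gamma|\le3$. For $|\gamma|\ge4$, the same bound follows from the obvious inequality $r_f\lesssim r$. In particular, $r_f$ is a scale.

Taking $\tau$ antiparallel to $\nabla f$, of length $\sqrt f/r_f$, gives the first inequality in (5). Adding the inequalities for $\pm\tau$ with $|\tau|^4=f$ shows that $\nabla^2f+\text{const}\sqrt f\,I$ is positive semidefinite. This gives the other two. □

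**3.2 Lemma. (Splitting off one direction)** *Let $f\ne0$ be admissible, $r=r_f$, $\rho=r^4$, and let $\Lambda$ be as in Lemma 2.3(ii). Fix $i$ with $d:=\Lambda f_{ii}/\rho\ne0$. Then there is a scale $r'\lesssim r$ such that, for all sufficiently large $N$,*

$$d^{2N}f=q+g,$$

*where*

*(i) $q$ is a sum of $c_1(n)$ squares from $S(r'^2,r')$;*

*(ii) $g\ge0$ and $g\in S(r'^4,r')$;*

*(iii) $g$ is flat in direction $i$ and in every direction in which $f$ is flat.*

*Proof.* Put $\delta=|d|$, $\lambda=f_{ii}$, $\mu=f_{iii}$ and $t=f_i/\lambda$. Let $x'=x-te_i$ be the result of a Newton step. By Lemma 3.1,

$$\delta\lesssim1,\qquad \delta r^2\lesssim|\lambda|\lesssim r^2,\qquad\delta r^2\lesssim\Lambda\lesssim r^2,\qquad\mu\lesssim r,\qquad t^2\lesssim\delta^{-2}f/r^2.$$

Define $h=f_i+\mu t^2/6$ and

$$\varphi=f-\frac{h^2}{2\lambda}=f-\frac{\lambda t^2}2-\frac{\mu t^3}6-\frac{\mu^2t^4}{72\lambda}. \tag{6}$$

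Taylor's formula gives

$$\varphi-f(x')\lesssim t^4/\delta\lesssim\delta^{-5}f^2/\rho. \tag{7}$$

*Positivity.* We first show that

$$(\lambda\varphi)_-\lesssim\delta^{-6}f^2/r^2. \tag{8}$$

Where $\lambda>0$, this follows from (7) and $f(x')\ge0$. Where $\lambda<0$, (5) gives $\delta^2r^4\lesssim f$. Since $h\lesssim\delta^{-2}r\sqrt f$, we then get $\lambda\varphi=\lambda f-h^2/2\lesssim\delta^{-4}r^2f$, and (8) follows again.

Now put

$$\eta=\frac{K\Lambda f}{\rho\,d^8},\qquad\tilde\lambda=\lambda+\eta.$$

We have $K\delta^{-7}f/r^2\lesssim\eta$, with a constant independent of $K$. So we can fix $K$ so large that $\lambda\varphi\ge-\eta f/2$, and that $\eta\ge2|\lambda|$ wherever $\lambda<0$. Then $\tilde\lambda\ge|\lambda|$, and

$$g_0:=f-\frac{h^2}{2\tilde\lambda}=\frac{\lambda\varphi+\eta f}{\tilde\lambda} \tag{9}$$

satisfies

$$0\le\frac{\eta f}{2\tilde\lambda}\le g_0\le f,\qquad|\lambda\varphi|\le3\tilde\lambda g_0. \tag{10}$$

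We set $q=d^{2N}h^2/(2\tilde\lambda)$ and $g=d^{2N}g_0$.

*Derivative bounds.* We have $d\in S(\delta,\delta r)$ and $\lambda\in S(|\lambda|,\delta r)$. Hence

$$t\in S(r/\delta,\delta r),\qquad h\in S(\delta^{-2}r^3,\delta r),\qquad\tilde\lambda\in S(\delta^{-8}r^2,\delta r).$$

The function $r'=\delta^{10}r$ is a scale. Since $\delta r^2\lesssim\tilde\lambda$, we get $\tilde\lambda\in S(\tilde\lambda,r')$.

By Lemma 2.3(i), $1/(2\tilde\lambda)$ is a sum of $c_1(n)$ squares of functions $\sigma\in S(\delta^{-1}r^{-1},r')$. For $N\ge23$, the functions $d^Nh\sigma$ lie in $S(r'^2,r')$, and $d^{2N}f\in S(r'^4,r')$. This proves (i) and (ii).

*Flatness.* In the rest of the proof, $O(b)$ denotes a term that is $\lesssim\delta^{-k}b$ for some $k$ independent of $N$. We have $t=O(r)$, and hence $r_f(x')=O(r)$ by Taylor's formula. By (7) and (10),

$$t^2+f/r^2+\sqrt{|\varphi|}+\sqrt{f(x')}=O(\sqrt{g_0}). \tag{11}$$

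Differentiate (6) in any direction $j$, using $\lambda t_j=f_{ij}-t\lambda_j$. This gives

$$\varphi_j=f_j-tf_{ij}+O(rt^2),\qquad\varphi_{jj}=f_{jj}-tf_{ijj}-t_j^2(\lambda+\mu t)+O(t^2). \tag{12}$$

Thus $\varphi_j=f_j(x')+O(rt^2)$. By (5) at $x'$ and (11), we obtain $\varphi_j=O(r\sqrt{g_0})$.

If $j=i$, then $t_i=1-t\mu/\lambda$, and (12) reduces to $\varphi_{ii}=O(t^2)$. If $f$ is flat in direction $j$, we use

$$f_{jj}-tf_{ijj}=f_{jj}(x')+O(t^2),\qquad\lambda t_j=f_{ij}(x')+O(t^2).$$

Flatness and (5) at $x'$ give $f_{jj}(x')=O(\sqrt{f(x')})$ and $f_{ij}(x')^2=O(r^2\sqrt{f(x')})$. In both cases, therefore, $\varphi_{jj}=O(\sqrt{g_0})$.

By (9), $g_0=A_1\varphi+A_2f^2$, where $\partial^\gamma A_1=O(r^{-|\gamma|})$ and $\partial^\gamma A_2=O(r^{-4-|\gamma|})$. The bounds just proved, together with (5), (11) and $\sqrt{g_0}\le r^2$, now give

$$\partial_jg_0=O(r\sqrt{g_0}),\qquad\partial_j^2g_0=O(\sqrt{g_0}).$$

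Hence $g_{jj}\lesssim\delta^{2N-k}\sqrt{g_0}$ with $k$ independent of $N$. For $N\ge k$ this yields $g_{jj}\lesssim\delta^N\sqrt{g_0}=\sqrt g$. □

**3.3 Proposition.** *Let $f$ be admissible and $\alpha$ odd. Then $f^\alpha$ is a sum of $c_2(n)$ squares of rational functions $s$ with*

$$\partial^\gamma s\lesssim r_f^{2\alpha-|\gamma|}\qquad\text{for }|\gamma|\le2\alpha. \tag{13}$$

*Proof.* We may assume $f\ne0$. Put $r=r_f$ and $\rho=r^4$. The class (13) is stable under multiplication by $S(1,r)$. It contains the corresponding class for every $r'\lesssim r$, and in particular $S(r'^{2\alpha},r')$.

We use induction on the number of directions in which $f$ is not flat. If there are none, then $\rho\lesssim f$, so $f\in S(f,r)$. Lemma 2.3(i) writes $f$ as a sum of squares of functions $\sigma\in S(r^2,r)$, and we take $s=f^{(\alpha-1)/2}\sigma$.

Otherwise, put $d_0=f/\rho$, and put $d_i=\Lambda f_{ii}/\rho$ for the nonflat directions $i$. Where $d_0$ is small, we have $r^2\lesssim\Lambda$, and the flat directions contribute little to $\rho$. Hence $\sum d_i^2$ is bounded below by a positive constant, and so is $U=\sum d_i^{2N\alpha}\in S(1,r)$. Therefore

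$$f^\alpha=\sum_{i,l}\big(d_l^{N\alpha}/U\big)^2\,\big(d_i^{2N}f\big)^\alpha,\qquad d_l^{N\alpha}/U\in S(1,r),$$

and it suffices to represent each $(d_i^{2N}f)^\alpha$, for a large $N$.

The function $d_0^{2N}f=d_0^{2N+1}\rho$ lies in $S(r^4,r)$. Its second derivatives are $\lesssim d_0^{2N-1}r^2$. For $N\ge2$ it is therefore flat in all directions, and the first case applies.

For $i\ne0$ with $d_i\ne0$, write $d_i^{2N}f=q+g$ as in Lemma 3.2. Since odd powers are increasing, the binary form $((q+g)^\alpha-g^\alpha)/q$ is nonnegative (this device is also used in [5]). Hence

$$(q+g)^\alpha=g^\alpha+q\big(P_1(q,g)^2+P_2(q,g)^2\big)$$

with forms $P_1,P_2$ of degree $(\alpha-1)/2$. The last term is a sum of $2c_1(n)$ squares from $S(r'^{2\alpha},r')$. The induction hypothesis applies to $g$, and $r_g\lesssim r'\lesssim r$.

The recursion has depth at most $n$ and branching bounded in terms of $n$. This bounds the number of squares. □

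**3.4 Theorem. (Differentiable rational sums of squares)**

*For every $n$ there is a number $c(n)$ with the following property. If $p\in\mathbb R[x_1,\dots,x_n]$ is nonnegative on $\mathbb R^n$ and $\alpha\ge1$ is odd, then*

$$p^\alpha=s_1^2+\dots+s_{c(n)}^2$$

*with rational functions $s_j$ that are of class $C^{2\alpha-1,1}$ and regular on $\{p>0\}$.*

*Proof.* Assume $p\ne0$, and put $P=p^\alpha$ and $k=2\alpha$. All derivatives of $p/(1+|x|^2)^{2\deg p}$ are bounded, so this function is admissible. By Proposition 3.3 and Lemma 2.1, $P=|s|^2$ for a vector $s$ of $c_2(n)$ rational functions of class $C^{k-1,1}$.

It remains to remove the poles in $\{P>0\}$. From now on, all estimates are meant on bounded sets.

Lemma 2.2, applied to $P\in\mathbb R[x,1/P]$, gives a second representation $P=|v|^2$. Here $v$ has $\ell(\ell+1)$ components, is regular on $\{P>0\}$, and satisfies $\partial^\gamma v\lesssim P^{-L}$ for $|\gamma|\le k$ and some $L\ge0$. Put $\varepsilon=P^{k+1+L}$, and note that $\partial^\gamma\varepsilon\lesssim\varepsilon^{1-|\gamma|}$.

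We approximate each component $a/b$ of $s$ by moving least squares [15]. Let $\pi_x$ be the polynomial of degree $<k$ that minimizes

$$\int_{|\tau|\le1}\big(a(x+\varepsilon(x)\tau)-b(x+\varepsilon(x)\tau)\,\pi(\tau)\big)^2\,d\tau,$$

and take $\pi_x(0)$ as the corresponding component of $\tilde s(x)$. The normal equations have polynomial coefficients. Where $\varepsilon>0$, their matrix is positive definite, with inverse $\lesssim\nu^{-2}$, where $\nu=\max_\kappa|\varepsilon^{|\kappa|}\partial^\kappa b|$. So $\tilde s$ is rational and regular on $\{P>0\}$. We claim that

$$\partial^\gamma(\tilde s-s)\lesssim\varepsilon^{k-|\gamma|}\qquad(|\gamma|\le k). \tag{14}$$

For fixed $b$, the procedure is linear in $a$ and reproduces polynomials of degree $<k$. To prove (14) at $x_0$, we may thus subtract from $a/b$ its Taylor polynomial of degree $k-1$ at $x_0$. Then $a/b\lesssim\varepsilon^k$ on the ball of radius $\varepsilon=\varepsilon(x_0)$ around $x_0$. As the degree of $a$ stays bounded, it follows that $\varepsilon^{|\kappa|}\partial^\kappa a(x_0)\lesssim\nu\varepsilon^k$. Each differentiation of the normal equations at $x_0$ costs a factor $1/\varepsilon$, which gives (14).

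Finally, put $\omega=(|\tilde s|^2-P)/(|\tilde s|^2+P)$. Then

$$P=(1-\omega)^2|\tilde s|^2+\omega^2|v|^2,$$

and all functions in this identity are regular on $\{P>0\}$.

By (14), the derivatives of $|\tilde s|^2-P=(\tilde s-s)^T(\tilde s+s)$ are $\lesssim\varepsilon$ in orders $<k$, and $\lesssim\sqrt P$ in order $k$. Hence $\partial^\gamma\omega\lesssim P^L$ for $|\gamma|<k$, and $\partial^\gamma\omega\lesssim P^{-1/2}$ for $|\gamma|=k$. Since $|\tilde s|$ and $|v|$ are $\lesssim\sqrt P$, the $k$th derivatives of $(1-\omega)\tilde s$ and $\omega v$ are locally bounded. Lemma 2.1 completes the proof. □

The regularity in Theorem 3.4 is optimal for every $\alpha$ when $n\ge5$.

**3.5 Example.** Consider the Horn form

$$p=\Big(\sum_{i=1}^5x_i^2\Big)^2-4\sum_{i=1}^5x_i^2x_{i+1}^2,\qquad x_6=x_1.$$

It is nonnegative. Indeed, after a cyclic shift we have $x_5^2\le x_4^2$, and then the second sum is at most $(x_1^2+x_3^2+x_5^2)(x_2^2+x_4^2)$.

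Suppose that $p^\alpha=\sum s_j^2$ near $0$, with arbitrary functions $s_j$ of class $C^{2\alpha}$. Since $|s_j|\le\text{const}\,|x|^{2\alpha}$, their Taylor polynomials $t_j$ of order $2\alpha$ are forms of degree $2\alpha$, and $p^\alpha=\sum t_j^2$.

This is impossible, as is known from [5]; we include a short argument. On the span of $e_i$ and $e_{i+1}$ we have $p=(x_i^2-x_{i+1}^2)^2$. So each $t_j$ is there a constant multiple of $(x_i^2-x_{i+1}^2)^\alpha$, whence $t_j(e_{i+1})=-t_j(e_i)$. Five steps give $t_j(e_1)=0$ for all $j$, although $p(e_1)=1$.

For $\alpha=1$, any nonnegative quartic form that is not a sum of squares serves equally well, so four variables suffice [7].

## 4 Global optimality conditions with small exponents

We use two standard facts [6, Section 2.6].

- A locally bounded semialgebraic function on a closed semialgebraic set grows at most polynomially.
- If $g,h$ are continuous semialgebraic functions on $\mathbb R^N$ and $g$ vanishes on the zeros of $h$, then some power of $g$ is a continuous multiple of $h$ (Łojasiewicz inequality).

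**4.1 Theorem. (Differentiable transposition theorem)**

*Let $G$ be a polynomial and $H$ a vector of polynomials in $\xi\in\mathbb R^N$, and let $\alpha$ be odd. Then exactly one of the following holds:*

*(i) $H(\xi)=0$ and $G(\xi)>0$ for some $\xi$.*

*(ii) $G^\beta+\sum_{j=1}^{c(N)}s_j^2+Y^TH=0$ for some odd $\beta$, a regular vector $Y$, and rational functions $s_j$ of class $C^{2\alpha-1,1}$ that are regular outside $Z=\{G=0,\ H=0\}$.*

*In case (ii), one can take*

*(a) $\beta=(2\theta+1)\alpha$, if $\theta$ is a positive integer with $G_+^\theta\le\mathrm{const}\,|H|$ on each bounded set;*

*(b) $\beta=\alpha$, if $H'$ has full row rank on $Z$.*

*Proof.* Clearly (ii) excludes (i). Suppose that (i) fails. By the Łojasiewicz inequality, an integer $\theta$ as in (a) exists. For suitable $K$ and $k$, the polynomial

$$p_0=-G^{2\theta+1}+K(1+|\xi|^2)^k|H|^2$$

then satisfies $p_0\ge|H|^2$. Its zero set is $Z$, and $p_0^\alpha\equiv-G^{(2\theta+1)\alpha}$ modulo the ideal of $H$. Theorem 3.4 gives (ii) and (a).

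For (b), put $g=-G$ and $\chi=\det(H'H'^T)$. On $\{\chi>0\}$ we use Fletcher's multiplier function [12] and define

$$g_1=g-H^T(H'H'^T)^{-1}H'\nabla g.$$

On the manifold $\{H=0,\ \chi>0\}$, we have $g_1=g\ge0$, and $\nabla g_1$ is tangent. Taylor expansion at the nearest point of this manifold shows that $(g_1)_-\le\text{const}\,|H|^2$ locally on $\{\chi>0\}$.

Apply the growth bound on the closed set $\{(\xi,t)\mid t\chi(\xi)=1\}$. It gives $K$, $k$ and $l\ge1$ such that the polynomial

$$p_1=\chi^{2l}g_1+K(1+|\xi|^2)^k|H|^2$$

is nonnegative. By hypothesis, $Q=\chi^{2l}+g^{2\theta}+|H|^2$ has no real zero. Thus $p=(p_0+p_1)Q$ is a nonnegative polynomial that vanishes only on $Z$, and $p\equiv Q^2g$ modulo $H$. Apply Theorem 3.4 to $p$ and divide by $Q^{2\alpha}$. □

We return to problem (1), with $m$ inequalities. Let $v(x)$ be the Euclidean norm of the constraint violation $(C(x)_-,F(x))$. If $\hat x$ is a global minimizer, we define the **calmness order** as the least positive integer $\theta$ such that

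$$(f(\hat x)-f(x))_+^\theta\le\text{const}\cdot v(x)\quad\text{on each bounded set}. \tag{15}$$

It exists by the Łojasiewicz inequality. We introduce slack variables $u\in\mathbb R^m$ and write $u^2$ for the vector of their squares.

**4.2 Theorem. (Global Karush-John conditions with bounded exponent)**

*Let $\alpha$ be odd. A feasible point $\hat x$ of (1) is a global minimizer iff, for some odd $\beta$,*

$$\big(f(x)-f(\hat x)\big)^\beta=\sum_{j=1}^{c(n+m)}s_j(x,u)^2+y(x,u)^T\big(C(x)-u^2\big)+z(x,u)^TF(x) \tag{16}$$

*with regular $y,z$ and rational $s_j$ of class $C^{2\alpha-1,1}$. Every such identity has $\beta\ge\theta$. The following exponents are possible:*

*(i) $\beta=(2\theta+1)\alpha$, without any constraint qualification.*

*(ii) $\beta=3\alpha$, if at every global minimizer either the Mangasarian-Fromovitz condition holds, or $C$ is convex and*

$$C'^Ty+F'^Tz=0,\quad y\ge0,\quad y^TC=0\quad\Longrightarrow\quad z=0. \tag{17}$$

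*(iii) $\beta=\alpha$, if at every global minimizer the gradients of the equations and of the active inequalities are linearly independent.*

Condition (17) follows from the constraint qualification of [19]; see (43) there.

*Proof.* Inserting $u=\sqrt{C(x)_+}$ into (16) gives (15) with exponent $\beta$. So $\hat x$ is a global minimizer, and $\beta\ge\theta$.

Conversely, apply Theorem 4.1 with $G=f(\hat x)-f$ and $H=(C-u^2,F)$. Since $v\le|H|$, part (a) gives (i). A linear dependence among the rows of $H'$ has $y_iu_i=0$ for all $i$, so it involves only active constraints. Hence part (b) gives (iii).

For (ii), we show that $\theta=1$ by the penalty argument of Bertsekas and Ozdaglar [4]. If $\theta>1$, there are points $x_k\to x^*$ with $f(x_k)+k\,v(x_k)<f(\hat x)$, and $x^*$ is a global minimizer.

Let $\xi_k$ minimize $f+kv+|\cdot-x_k|^2$ on a closed ball around $x^*$. The minimum is less than $f(\hat x)$, so $\xi_k$ is infeasible and $\xi_k\to x^*$. In particular, $v$ is differentiable at $\xi_k$.

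Divide the stationarity condition by $k$, and pass to a limit $(y,z)$ of the unit vectors $(C_-,-F)/v$ at $\xi_k$. This limit satisfies the premise of (17) at $x^*$, which contradicts the Mangasarian-Fromovitz condition.

Under the second hypothesis we get $z=0$ and $y\ne0$. The convex function $y^TC$ then has value and gradient zero at $x^*$, so it is nonnegative. But $y_i>0$ implies $C_i(\xi_k)<0$ for large $k$ in the subsequence, a contradiction. □

With $\alpha=\beta=1$, the certificate is smooth enough to yield the classical local conditions of both first and second order.

**4.3 Corollary. (Kuhn-Tucker conditions)** *Suppose that (16) holds with $\beta=1$, regular $y,z$, and $s_j$ of class $C^1$. Let $u^*=\sqrt{C(\hat x)}$, and let $\hat y,\hat z$ be the values of $y,z$ at $(\hat x,u^*)$. Then*

$$\nabla f(\hat x)=C'(\hat x)^T\hat y+F'(\hat x)^T\hat z,\qquad\inf\{\hat y,C(\hat x)\}=0,$$

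*and the Hessian of $f-\hat y^TC-\hat z^TF$ at $\hat x$ is positive semidefinite on the common kernel of the gradients of the equations and active inequalities.*

*Proof.* All $s_j$ vanish at $(\hat x,u^*)$. Hence $\sum s_j^2$ has there the second order expansion $\sum(s_j'w)^2+o(|w|^2)$.

The first order terms of (16) give the gradient equation and $\hat y_iu_i^*=0$. For active $i$, the second order terms in the direction $u_i$ give $\hat y_i=\sum_j(\partial s_j/\partial u_i)^2\ge0$.

A vector $p$ in the stated kernel lifts to a vector $w$ in the kernel of $H'$ whose active slack components vanish. The second order terms along $w$ give

$$p^T\nabla^2(f-\hat y^TC-\hat z^TF)(\hat x)\,p=2\sum_j(s_j'w)^2\ge0.\qquad\square$$

**4.4 Example.** A polynomial certificate (2) with exponent one takes, modulo $H$, the form $G(1+\sigma_1)+\sigma_0\equiv0$, where $\sigma_0,\sigma_1$ are sums of squares in $(x,u)$. It therefore gives an identity of the form (16) with $\beta=1$ and regular $s_j$.

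By Example 3.5, no such identity exists for the unconstrained minimization of the Horn form. The Kuhn-Tucker conditions hold trivially there, so the conjecture of [19] is false. The same problem shows that the regularity in Theorem 4.2(iii) is optimal.

Finally, the exponent $3$ in Theorem 4.2(ii) cannot be lowered to $1$. The example is of a type familiar from second order theory [1].

**4.5 Example.** Let $a_1,a_2,a_3\in\mathbb R^2$ be the unit vectors at angles $0,\pi/3,2\pi/3$. For $x\in\mathbb R^2$ and $t\in\mathbb R$, consider

$$\min\ f=t+|x|^2\quad\text{s.t.}\quad C_i=t+4|x|^2-4(a_i^Tx)^2\ge0\quad(i=1,2,3).$$

The $C_i$ are convex, and both hypotheses in (ii) hold everywhere. The quadratic forms $q_i=f-C_i=4(a_i^Tx)^2-3|x|^2$ satisfy $\max_iq_i\ge0$. Hence the origin is a global minimizer.

Suppose that $f-\sum y_i(C_i-u_i^2)\ge0$ near the origin, with continuous $y_i$. The $t$-axis gives $\sum y_i(0)=1$, and the $u_i$-axes give $y_i(0)\ge0$. The surface $t=-|x|^2$, $u=0$ shows that $\sum y_i(0)q_i$ is positive semidefinite. But each $q_i$ has trace $-2$. So (16) is impossible with $\beta=1$.

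## 5 Conclusions

Bad points prevent polynomial certificates of exponent one, even without constraints. We have shown that the obstruction lies only in the continuity of second derivatives. If the active gradients are independent at all global minimizers, a rational $C^{1,1}$ certificate of exponent one always exists, and it contains the Kuhn-Tucker multipliers and the second order conditions. Without constraint qualification, the least exponent of such a certificate lies between $\theta$ and $2\theta+1$. In the unconstrained case, each further unit of the exponent is worth exactly two more derivatives once $n\ge5$.

Several questions remain open here. Our bounds concern the rational certificates (16), and we do not know whether the exponent in the polynomial certificates (2) is bounded in terms of $n$ alone for unconstrained problems. We have not determined the optimal regularity for $n=3$, or for $n=4$ and $\alpha>1$. Finally, the proof starts from arbitrary Artin representations and gives no useful degree bounds, so an efficient search for the certificates (16) is still missing.
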